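# Robust Nearest Neighbor Search from Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In many learning and retrieval tasks we can ask which of two objects is more similar to a third, but we have no meaningful distances. Nearest neighbor search is known to be efficient in this setting when every triple of objects satisfies the disorder inequality, a relaxed triangle inequality for ranks with constant $D$. Real data satisfies the inequality only for most triples, and Goyal, Lifshits and Schütze asked how to search in the presence of exceptions. In this paper we answer the question, measuring the rate of exceptions within each neighborhood.

We show that there are two thresholds. At any fixed rate below $1/2$, the exact nearest neighbor among $n$ objects can be found with $O(D\log n\log\log n)$ comparisons, while at rate $1/2$ it takes $\Omega(n)$. The index can be built with $O(D^2n\log^2n)$ comparisons at rate $1/(100D)$, while at rate $12/D$ any sublinear search needs $\Omega(n^2/D)$ preprocessing. Our construction improves the known dependence on $D$ even for data without exceptions.

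## 1 Introduction

Nearest neighbor search is a basic step in classification, clustering and recommendation. The similarity it relies on often comes from human judgment or from a heuristic score. Such a similarity need not satisfy the triangle inequality, and its numerical values may mean little. It is then natural to use only comparisons of the form "is $x$ or $y$ more similar to $z$?"

Goyal, Lifshits and Schütze (2008) introduced a framework for analyzing such algorithms. Let $r_z(x)$ be the position of $x$ when the objects are sorted by similarity to $z$. The data has *disorder constant* $D$ if all triples satisfy

$$r_x(y)\le D\,\big(r_z(x)+r_z(y)\big). \tag{1}$$

That is, two neighbors of the same object are also neighbors of each other. Under this assumption one can search with a polylogarithmic number of comparisons, even after only near-linear preprocessing (Lifshits and Zhang, 2009; Tschopp et al., 2011).

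The assumption is fragile, since one spurious similarity can raise $D$ from a constant to $\Omega(n)$. What Goyal et al. observed on the Reuters corpus is that disorder is small on average, and they left open how to search when (1) has exceptions. The difficulty is that a search passes through about $\log n$ scales. A small chance of being misled at each scale adds up, and errors in one level of an index are inherited by the next.

We give algorithms in which these errors do not accumulate, along with lower bounds on what any algorithm can tolerate.

### 1.1 Our Results

We say that $z$ has exception rate $\varepsilon$ if, for every $t$, at most an $\varepsilon$ fraction of the pairs among its $t$ nearest neighbors violate (1) in one direction or the other. The exceptions may be placed adversarially. Section 2.2 explains why they have to be counted within neighborhoods.

The table summarizes our results when the objects and the query all have rate $\varepsilon$. Costs are numbers of comparisons for finding the exact nearest neighbor with constant failure probability, and $\gamma>0$ is any constant.

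| Exception rate | Preprocessing | Search |
|---|---|---|
| $\varepsilon\le 1/(100D)$ | $O(D^2n\log^2 n)$ | $O(D\log n\log\log n)$ |
| $12/D\le\varepsilon\le 1/2-\gamma$ | $O(n^2)$; any sublinear search needs $\Omega(\varepsilon n^2)$ | $O(D\log n\log\log n)$ |
| $\varepsilon\ge 1/2$ | unlimited | $\Omega(n)$, already for $D=3$ |

The search algorithm (Theorem 1) needs an assumption only on the query. The near-linear construction (Theorem 2) also tolerates bad objects with arbitrary rankings, and it allows the query a much higher exception rate than the database. It also yields an approximate $k$-nearest neighbor graph (Corollary 1).

Both lower bounds (Theorems 3 and 4) hold even when the rankings come from a metric. The bound $\Omega(\varepsilon n^2)$ is attained up to a factor $\log\log n$ (Theorem 5).

### 1.2 Related Work

Under the exact inequality, the Arwalk algorithm of Goyal et al. (2008) searches with $O(D\log n\log\log n)$ comparisons. Its index has size $O(Dn\log n\log\log n)$ and takes roughly quadratic time to build. Lifshits and Zhang (2009) gave a deterministic method with $O(D^7n\log^2n)$ preprocessing and $O(D^4\log n)$ search. Tschopp et al. (2011) gave a randomized method with about $D^3n\log^2n$ preprocessing and $D^3\log^2n$ search. None of these guarantees allows exceptions. When there are none, our method has the search cost of Arwalk, an index smaller than Arwalk's by a factor $\log n$, and near-linear preprocessing with a factor $D^2$.

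Other work on search from comparisons assumes a metric with bounded growth or a doubling measure (Karbasi et al., 2012; Houle and Nett, 2015; Haghiri et al., 2017). A separate line studies oracles that answer incorrectly about an underlying metric (Addanki et al., 2021; Raychaudhury et al., 2026). In our setting the answers are correct, and it is the geometry that has exceptions.

Several of our ingredients are familiar. Neighbor lists on random samples of increasing density appear in Clarkson (1999), Karger and Ruhl (2002), and Houle and Nett (2015). Layered neighbor graphs are searched with a pool of candidates in HNSW (Malkov and Yashunin, 2020). Reverse neighbors are used by the NN-descent heuristic (Dong et al., 2011), whose scope was studied by Baron and Darling (2019). Relating objects through shared neighbors goes back to Jarvis and Patrick (1973). Balcan, Liang and Gupta (2014) showed, for clustering, that counting shared neighbors withstands both a bounded number of wrong neighbors per point and a set of arbitrary bad points. We use a count of that kind in Lemma 3.

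### 1.3 Structure of the Paper

Section 2 sets up the model. Section 3 gives the search algorithm, and Section 4 shows how to build its index quickly. Section 5 proves the lower bounds, and Section 6 lists some remaining questions.

## 2 Definitions and Setup

The database is a set $S$ of $n\ge 8$ objects. Each object $z\in S$, and each query $z=q$, has a ranking, which is a bijection $r_z:S\to\{1,\dots,n\}$. An object ranks itself first. Let
$$N_z(t)=\{x\in S: r_z(x)\le t\}.$$
A *comparison* reveals whether $r_z(x)<r_z(y)$.

An algorithm first builds an index without seeing the query. It then receives $q$ and looks for the object of rank $1$. The rankings, including that of the query, are fixed before any random choices are made. We measure cost in comparisons.

We write $\mathrm{top}_z(k,A)$ for the $k$ members of $A$ ranked best by $z$, or all of $A$ if $|A|\le k$. It can be computed with $O(|A|)$ comparisons (Blum et al., 1973). We write $\langle s\rangle$ for the least power of two that is at least $s$.

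### 2.1 Properties of the Rankings

Fix $D\ge1$. An ordered pair $(x,y)\in S^2$ is an *exception for $z$* if
$$\max\{r_x(y),r_y(x)\}>D\,\big(r_z(x)+r_z(y)\big).$$

We also allow an unknown set $G\subseteq S$ of *good* objects, and assume nothing about the rankings of the other objects. A pair is *faulty for $z$* if it is an exception for $z$ or has a member outside $G$. The reader may take $G=S$ on a first reading.

**Property 1.** An object or query $z$ is **$\varepsilon$-regular from scale $R$** if, for every integer $t$ with $R\le t\le n$, at most $\varepsilon t^2$ pairs in $N_z(t)^2$ are faulty for $z$. When $R=1$ we say that $z$ is **$\varepsilon$-regular**.

**Property 2.** The database is **$\alpha$-regular** if every $z\in G$ is $\alpha$-regular.

If (1) holds for all triples, then the database and the query are $0$-regular with $G=S$. Other conventions for ranks, such as starting at $0$ or including the query among the ranked objects, change $D$ by at most a constant factor.

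Throughout, $\Delta=\langle 2D\rangle$, so $2D\le\Delta<4D$. The following is immediate.

**Fact 1.** *If $(x,y)\in N_z(t)^2$ is not faulty for $z$, then $x,y\in G$, $y\in N_x(\Delta t)$ and $x\in N_y(\Delta t)$.*

### 2.2 The Disorder Constant Is Not Robust

Our examples are given by symmetric dissimilarities, with ties broken by a fixed order on pairs. The resulting rankings come from a metric, because any order on pairs can be realized by distances in $[1,2]$.

Let $S=\{1,\dots,n\}$. Let $d$ be symmetric and integer valued, with $d(x,x)=0$ and $1\le d(x,y)\le|x-y|$ for $x\neq y$. Call $\{x,y\}$ a *shortcut* of length $d(x,y)$ if $d(x,y)<|x-y|$.

**Fact 2.** *Let $\lambda\ge1$. Suppose that for every $u$, each object is in at most $u/\lambda$ shortcuts of length at most $u$. Then*
$$d(x,y)+1\le r_x(y)\le 3d(x,y)+1,$$
*and the database is $(2/\lambda)$-regular for $G=S$ and every $D\ge3$.*

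*Proof.* Put $u=d(x,y)$. The first $u$ points on the line from $x$ towards $y$, starting with $x$, all precede $y$ in the ranking of $x$. At most $2u+1+u/\lambda$ objects have dissimilarity at most $u$ to $x$. This gives the two bounds.

If neither $\{z,x\}$ nor $\{z,y\}$ is a shortcut, then
$$r_x(y)\le 3|x-y|+1\le 3\big(d(z,x)+d(z,y)\big)+1\le 3\big(r_z(x)+r_z(y)\big),$$
and the same holds for $r_y(x)$. Members of $N_z(t)$ have dissimilarity less than $t$ to $z$, so at most $t/\lambda$ of them form a shortcut with $z$. Hence $N_z(t)^2$ contains at most $2t^2/\lambda$ exceptions. ∎

For example, take $n$ large and even, and join each $x\le n/2$ to $x+n/2$ by a shortcut of length $600$. The triple $z=1$, $x=2$, $y=1+n/2$ shows that the disorder constant is $\Omega(n)$, so the earlier guarantees say nothing. Yet the database is $(1/300)$-regular with $D=3$, which is within the first row of our table.

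It would not be enough to bound the total number of exceptions. Take the line without shortcuts and a query that ranks it from left to right, and then move one arbitrary object to the front of the query's ranking. Only $O(n)$ of the $\Theta(n^3)$ triples are exceptions, but that object can only be found by exhaustive search (Theorem 3 with $R=1$).

## 3 Robust Neighborhood Search

Fix $\gamma,\delta\in[1/n,1/2]$. For a sufficiently large absolute constant $c$, set
$$\ell=\ln\frac{\ln n}{\gamma\delta},\qquad b=\langle c\,\ell/\gamma\rangle .$$

**The index.** The *levels* are $t=1,2,4,\dots,\langle n\rangle$. Each object receives an independent priority $\pi(x)$, uniform in $[0,1]$. Let
$$S_t=\{x:\pi(x)\le b/t\},\qquad b_t=\min\{t,b\}.$$
The samples grow as $t$ decreases, and $S_t=S$ for $t\le b$. For each level $t$ and each $x\in S_t$, the index stores the list
$$L_t(x)=\mathrm{top}_x\big(2\Delta b_t,\;A_t(x)\cap S_t\big), \tag{2}$$
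where $A_t(x)$ is a set of candidates. The *exhaustive index* uses $A_t(x)=S$. In Section 4 we use much smaller candidate sets.

**The search.** For an integer $s\ge2$, let
$$s'=s-\max\{1,\lfloor\gamma s/2\rfloor\}.$$
The *scales* are $n,n',n'',\dots,1$. Note that $s'\ge s/2$, and that each level $t$ equals $\langle s\rangle$ for $O(1/\gamma)$ scales $s$. The algorithm keeps a pool $P$ of objects and expands it twice in passing from one scale to the next.

> **Algorithm 1: Robust Neighborhood Search**
>
> **Input:** an index and a query $q$.
>
> **Step 1.** Set $P=S_{\langle n\rangle}$ and $s=n$.
>
> **Step 2.** While $s>1$: call Expand($s$), call Expand($s'$), and replace $s$ by $s'$.
>
> **Output:** the member of $P$ ranked best by $q$.
>
> **Expand($s$).** Let $t=\langle s\rangle$, and reduce $P$ to $\mathrm{top}_q(2b_t,P)$. For each $x$ in the reduced pool and each $y\in L_t(x)$, add $y$ to $P$ independently with probability $f_t$. Here $f_t=1$ if $t\le b$, and $f_t=\min\{1,2^{15}/(\gamma^3b)\}$ otherwise.

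The pool is always contained in the current sample $S_t$, so the lists it needs exist.

**Theorem 1.** *For any database, the exhaustive index has expected size $O(Dn\ell/\gamma)$ and can be built with $O(n^2)$ expected comparisons. Algorithm 1 makes $O(\gamma^{-5}D\ell\log n)$ expected comparisons. If $q$ is $(1/2-\gamma)$-regular from scale $R$, then with probability at least $1-\delta$ the output has rank less than $2R$. In particular, for $R=1$ it is the nearest neighbor.*

We explain the idea in Section 3.1 and give the proof in Section 3.2.

### 3.1 Intuition for the Search

Join two members of $N_q(s)$ when their pair is not faulty. Since more than half of the pairs are joined, some members are joined to a clear majority of $N_q(s)$. Call them heavy. Two majorities intersect, even if they are taken at slightly different scales. So every heavy object at scale $s$ shares a neighbor with every heavy object at scale $s'$.

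The algorithm does not know which objects are heavy, and it does not need to. The pool is large enough to keep every sampled member of $N_q(s)$ that it encounters. If it contains some heavy objects, then two expansions recover most of the sampled heavy objects at the next scale. This replenishes the pool at every step, so losses do not accumulate.

### 3.2 Correctness of the Search

We argue in a form that also covers the index of Section 4. Suppose that for every scale $s\ge R$ we have a symmetric relation $\Gamma_s\subseteq N_q(s)^2$, not depending on any random choices, such that
$$|\Gamma_s|\ge(1/2+\gamma)s^2,\qquad r_x(y)\le\Delta\langle s\rangle\ \text{ for all }(x,y)\in\Gamma_s. \tag{3}$$

Call the index *adequate* if $y\in A_{\langle s\rangle}(x)$ whenever $(x,y)\in\Gamma_s$ and $x,y\in S_{\langle s\rangle}$. Write $\Gamma_s(x)=\{y:(x,y)\in\Gamma_s\}$, and define the set of *heavy* objects by
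$$H_s=\{x\in N_q(s):|\Gamma_s(x)|\ge(1+\gamma)s/2\}.$$

**Lemma 1.** *For every scale $s\ge R$ we have $|H_s|\ge\gamma s$. If $s'\ge R$, $u\in H_s$ and $v\in H_{s'}$, then $\Gamma_s(u)\cap\Gamma_{s'}(v)$ is nonempty. If also $\gamma s\ge2$, it has at least $\gamma s/2$ members.*

*Proof.* The first claim follows from
$$(1/2+\gamma)s^2\le |H_s|\,s+(s-|H_s|)(1+\gamma)s/2 .$$

Both $\Gamma_s(u)$ and $\Gamma_{s'}(v)$ lie in $N_q(s)$. If $\gamma s\ge2$, then $s-s'\le\gamma s/2$, and their intersection has size at least
$$(1+\gamma)\frac{s+s'}2-s\ \ge\ \gamma s-(s-s')\ \ge\ \gamma s/2 .$$
Otherwise $s'=s-1$, and their sizes sum to at least $\lfloor s/2\rfloor+1+\lfloor (s-1)/2\rfloor+1=s+1$. ∎

**Lemma 2.** *Except with probability $\delta/2$, either the index is not adequate or the following holds for every scale $s\ge R$. When the loop variable of Algorithm 1 becomes $s$, the pool contains a member of $H_s$. If $\langle s\rangle>b$, it contains at least $\gamma b/8$ of them.*

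*Proof.* We first record three properties of the samples. Let $s\ge R$ be a scale, let $t=\langle s\rangle$, and let $t'=\langle s'\rangle$ when $s\geq 2$.

- **(a)** We have $|N_q(t)\cap S_t|\le2b_t$, and every $x\in N_q(t)\cap S_t$ has $|N_x(\Delta t)\cap S_t|\le2\Delta b_t$.
- **(b)** If $t\ge b$, then $|H_s\cap S_t|\ge\gamma b/4$.
- **(c)** If $t>b$ and $s'\ge R$, then all $u\in H_s\cap S_t$ and $v\in H_{s'}\cap S_{t'}$ satisfy $|\Gamma_s(u)\cap\Gamma_{s'}(v)\cap S_t|\ge\gamma b/8$.

Property (a) is certain for $t\le b$. For $t>b$, its first count has mean at most $b$. Its second count has mean at most $\Delta b+1$ conditioned on $x\in S_t$. By Lemma 1 and $s>t/2$, the counts in (b) and (c) have means at least $\gamma b/2$ and $\gamma b/4$. Conditioning on $u\in S_t$ and $v\in S_{t'}$ keeps the priorities independent and does not decrease the latter mean.

By Chernoff bounds, each of these counts violates its bound with conditional probability $e^{-\Omega(\gamma b)}$. The expected number of sampled objects $x$ and pairs $(u,v)$ to consider is $O(b^2)$ per scale. So (a)–(c) hold at all scales except with probability
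$$O(\gamma^{-1}b^2\log n)\,e^{-\Omega(\gamma b)}\le\delta/4,$$
provided $c$ is large enough.

Fix priorities satisfying (a)–(c) and an adequate index. Property (a) has two consequences for Expand($s$).

- No member of $P\cap N_q(s)$ is removed when the pool is reduced.
- If $(x,y)\in\Gamma_s$ and $x,y\in S_t$, then $y\in L_t(x)$.

We now use induction on the scales. The claim holds at $s=n$ by (b) if $\langle n\rangle>b$, and because $P=S$ otherwise. Assume it holds at $s$, and let $s'\ge R$.

*Case $t\le b$.* All objects are sampled and all list entries are added. Take $u\in P\cap H_s$ and any $v\in H_{s'}$. Lemma 1 gives some $w\in\Gamma_s(u)\cap\Gamma_{s'}(v)$. Then Expand($s$) adds $w$, and Expand($s'$) adds $v$.

*Case $t>b$.* Here $t'\ge b$. Let $U=P\cap H_s$ and $V=H_{s'}\cap S_{t'}$, so that $|U|\ge\gamma b/8$ and $|V|\ge\gamma b/4$. Let
$$W=\{w\in N_q(s)\cap S_t:\ |\Gamma_s(w)\cap U|\ge\gamma|U|/32\}.$$

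Fix $v\in V$. By (c), there are at least $|U|\gamma b/8$ pairs $(u,w)$ with $u\in U$ and $w\in\Gamma_s(u)\cap\Gamma_{s'}(v)\cap S_t$. By (a), at most $2b\cdot\gamma|U|/32$ of them have $w\notin W$. Each $w$ occurs in at most $|U|$ pairs, so
$$|\Gamma_{s'}(v)\cap W|\ge\gamma b/16. \tag{4}$$

An object that occurs in at least $\gamma^2b/256$ expanded lists is missed with probability at most $e^{-128/\gamma}\le\gamma/128$. These events are independent for different objects. In Expand($s$) this applies to every $w\in W$. Since $|W|\le2b$, the expected number of members of $W$ that are missed is at most $\gamma b/64$. Hence at most $\gamma b/32$ are missed, except with probability $e^{-\Omega(\gamma b)}$.

In that event, (4) shows that each $v\in V$ has at least $\gamma b/32$ members of $\Gamma_{s'}(v)$ in the pool. They survive the reduction in Expand($s'$), and their lists contain $v$. So each $v$ is missed with probability at most $\gamma/128$, independently. At least $|V|/2\ge\gamma b/8$ members of $V$ therefore enter the pool, except with probability $e^{-\Omega(\gamma b)}$.

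Summed over the $O(\gamma^{-1}\log n)$ scales, these failure probabilities are at most $\delta/4$. ∎

*Proof of Theorem 1.* Let $\Gamma_s$ consist of the pairs in $N_q(s)^2$ that are not faulty for $q$. Then (3) holds by regularity and Fact 1, and the exhaustive index is adequate. The smallest scale $s\ge R$ is less than $2R$. By Lemma 2 the pool acquires a member of $N_q(s)$. Its best member is never removed, so the output has rank less than $2R$.

The cost of the search is linear in the total size of the pools. A call to Expand with $t>b$ adds $O(\Delta b/\gamma^3)$ objects in expectation, and there are $O(\gamma^{-1}\log n)$ such calls. A call with $t\le b$ adds at most $4\Delta t^2$ objects, and there are $O(1/\gamma)$ calls per level. Since $\ell=O(\log n)$, the total is
$$O(\gamma^{-4}\Delta b\log n+\gamma^{-1}\Delta b^2)=O(\gamma^{-5}D\ell\log n).$$

The expected size of the index is at most $\sum_t 2\Delta b_t\,\mathbf E|S_t|=O(n\Delta b)$. For $t\le b$ the lists of an object are nested and their size limits halve. Selecting each from the previous one costs $O(n)$ per object in total, since a list containing all of $S$ needs no comparisons. The levels $t>b$ cost $O(n\sum_{t>b}|S_t|)$, which is $O(n^2)$ in expectation. ∎

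## 4 Building the Index from Shared Neighbors

We now assume that the database is $\alpha$-regular, and compute small candidate sets $A_t(x)$. The construction uses denser samples with the same priorities. Let $m=\langle\max\{b,c\ln n\}\rangle$, and put
$$X_t=\{x:\pi(x)\le m/t\}\supseteq S_t,\qquad m_t=\min\{t,m\}.$$
At each level, every object $x\in S$ gets a temporary list $M_t(x)\subseteq X_t$.

> **Algorithm 2: Shared Neighbor Construction**
>
> Process the levels $t$ in decreasing order.
>
> If $\Delta^2t\ge n$, then $t$ is a *base level*. Set $A_t(x)=X_t$ and $M_t(x)=\mathrm{top}_x(2\Delta m_t,X_t)$ for all $x$. Otherwise put $T=\Delta t$ and do the following.
>
> **Step 1 (register).** For each $a\in X_T$, set
> $$P_t(a)=\mathrm{top}_a\big(2\Delta^2m_t,\ \{y\in X_t: a\in M_T(y)\}\big).$$
>
> **Step 2 (look up).** The *anchors* of $x$ are $\mathrm{top}_x(2m_T,M_T(x))$. Define $A_t(x)$ as the union of $P_t(a)$ over the anchors $a$ of $x$.
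>
> **Step 3 (select).** For each $x$, each anchor $a$ of $x$ and each $y\in P_t(a)$, mark $y$ for $x$ independently. The marking probability is $1$ if $t\le m$ and $48/m$ otherwise. Let $M_t(x)$ consist of the $2\Delta m_t$ objects marked for $x$ that $x$ ranks best, or all of them if there are fewer.
>
> **Output:** the lists $L_t(x)$ defined by (2), for all levels $t$ and all $x\in S_t$.

**Theorem 2.** *Algorithm 2 makes $O(\gamma^{-2}D^2n\log^2n)$ expected comparisons. Suppose that the database is $\alpha$-regular, that $q$ is $\varepsilon$-regular from scale $R$, and that*
$$\varepsilon+32D\alpha\le1/2-\gamma.$$
*Then with probability at least $1-\delta$, Algorithm 1 on this index returns an object of rank less than $2R$. The bounds on index size and search cost are those of Theorem 1.*

### 4.1 Intuition for the Construction

A natural way to find the neighbors of $x$ is to read the list of one of its known neighbors. That list covers a neighborhood $\Delta$ times larger, and all of its omissions may fall in the part that $x$ needs. The fraction of missing neighbors can then grow by a factor $\Delta$ at every step.

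Algorithm 2 instead lets $x$ find $y$ through any object that both of them already know. If $y$ is close to half of the neighborhood of $x$, there are many such objects, and the omissions in two lists cannot remove them all. So the only neighbors that $x$ cannot reach are those involved in many exceptions at the current level. Their number does not depend on what was missed at earlier levels.

### 4.2 Correctness of the Construction

The hypothesis of Theorem 2 implies $\alpha\le1/(64D)$, and hence $\alpha\Delta\le1/16$. The lemmas below use only this bound.

For $x\in G$ and $T\le n$, define the *core*
$$C_x(T)=\{y\in N_x(T):\ (y,a)\text{ is not faulty for }x\text{ for at least }T/2\text{ objects }a\in N_x(T)\}.$$
For $T>n$ put $C_x(T)=C_x(n)$. Cores consist of good objects. Counting faulty pairs gives
$$|N_x(T)\setminus C_x(T)|\le2\alpha T. \tag{5}$$

Suppose $\Delta T<n$ and $y\in C_x(T)$. A *witness* for $(x,y,T)$ is an object
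$$a\in N_x(T)\cap C_x(\Delta T)\cap C_y(\Delta T)\quad\text{with}\quad r_a(y)\le\Delta T .$$
Cores and witnesses do not depend on any random choices.

**Lemma 3.** *Every such triple $(x,y,T)$ has at least $T/4$ witnesses.*

*Proof.* At least $T/2$ objects $a\in N_x(T)$ form a pair with $y$ that is not faulty for $x$. By Fact 1, each has $a\in N_y(\Delta T)$ and $r_a(y)\le\Delta T$. Each also lies in $N_x(\Delta T)$. By (5), applied to $x$ and to $y$, at most $4\alpha\Delta T\le T/4$ of them lie outside one of the two cores. ∎

**Lemma 4.** *With probability at least $1-1/(2n)$, the following hold for every level $t$ and every $x\in G$:*

1. *$C_x(\Delta t)\cap X_t\subseteq A_t(x)$;*
2. *if $t\le m$, then $C_x(\Delta t)\subseteq M_t(x)$.*

*Proof.* By Chernoff bounds and Lemma 3, the priorities have the following properties except with probability $O(n^2\log n)e^{-\Omega(m)}$.

- **(a)** We have $|N_z(\kappa t)\cap X_t|\le2\kappa m_t$ for all $z\in S$, all levels $t$, and $\kappa\in\{1,\Delta,\Delta^2\}$.
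- **(b)** For every level $T$ with $m<T<n/\Delta$, each triple $(x,y,T)$ as above has at least $m/8$ witnesses in $X_T$.

Fix such priorities. Consider a level $t$ that is not a base level, and let $T=\Delta t$, $x\in G$ and $y\in C_x(T)\cap X_t$. Call a witness $a$ for $(x,y,T)$ *realized* if $a\in M_T(x)\cap M_T(y)$.

A realized witness $a$ lies in $N_x(T)$, so it is an anchor of $x$ by (a) at level $T$ with $\kappa=1$. Also, $y$ registers with $a$ and $r_a(y)\le\Delta^2t$. So $y\in P_t(a)$ by (a) with $\kappa=\Delta^2$. Thus each realized witness puts $y$ in $A_t(x)$ and gives it one chance to be marked for $x$.

Let $E_t$ be the event that every such pair $(x,y)$ has a realized witness, and has at least $m/16$ of them if $T>m$. This event depends only on the marks made at levels above $t$. For a base level, let $E_t$ be the certain event and regard all of $X_t$ as marked for every $x$.

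Condition on any outcome of the higher levels for which $E_t$ holds. Then we have the following.

> $(*)$ For $x\in G$ and $y\in C_x(\Delta t)\cap X_t$, the events $y\in M_t(x)$ are independent and each has probability at least $0.95$. They are certain if $t\le m$ or if $t$ is a base level.

Indeed, by (a) with $\kappa=\Delta$, such a $y$ belongs to $M_t(x)$ exactly when it is marked for $x$. Different pairs use different coins. When the marking is random we have $T>m$, so $y$ stays unmarked with probability at most $(1-48/m)^{m/16}\le e^{-3}<0.05$.

It remains to pass from $E_T$ to $E_t$. Condition on an outcome of the levels above $T$ for which $E_T$ holds. Every witness in $X_T$ belongs to both $C_x(\Delta T)\cap X_T$ and $C_y(\Delta T)\cap X_T$, so $(*)$ at level $T$ applies to it.

- If $T\le m$, then $X_T=S$ and all witnesses are realized. There is at least one by Lemma 3.
- If $T>m$, then by (b) at least $m/8$ witnesses lie in $X_T$. They are realized independently, each with probability at least $0.9$. At least half of them are realized, except with probability $e^{-\Omega(m)}$.

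A union bound over pairs and levels shows that all the events $E_t$ hold except with probability $O(n^2\log n)e^{-\Omega(m)}$. Both claims follow from these events and $(*)$. Since $m\ge c\ln n$, the total failure probability is at most $1/(2n)$. ∎

**Lemma 5.** *Algorithm 2 makes $O(n\Delta^2m^2)$ expected comparisons.*

*Proof.* At a base level, $\mathbf E|X_t|\le\Delta^2m$, so the level costs $O(n\Delta^2m)$. At any other level there are $O(n\Delta m)$ registrations, so Step 1 and the choice of anchors cost $O(n\Delta m)$.

The anchors of one object hold at most $4\Delta^2m\,m_t$ entries in total. For $t\le m$, selecting $M_t(x)$ and $L_t(x)$ from them costs $O(n\Delta^2mt)$ over all $x$. These terms sum to $O(n\Delta^2m^2)$.

For $t>m$, only $O(\Delta^2m)$ entries per object are marked in expectation. The lists $L_t(x)$ cost $O(\Delta^2m^2)$ each, but they are needed only for $x\in S_t$, and $\sum_{t>m}\mathbf E|S_t|\le n$. The lemma follows because there are $O(\log n)=O(m)$ levels. ∎

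*Proof of Theorem 2.* The construction cost follows from Lemma 5 and $m=O(\gamma^{-1}\log n)$. The bounds on size and search cost in Theorem 1 did not depend on the candidate sets.

For a scale $s\ge R$ put $t=\langle s\rangle$. Let $\Gamma_s$ consist of the pairs $(x,y)\in N_q(s)^2$ that are not faulty for $q$ and that satisfy $y\in C_x(\Delta t)$ and $x\in C_y(\Delta t)$. By Fact 1 and (5), the last two requirements remove at most
$$2s\cdot2\alpha\Delta t\le32D\alpha s^2$$
pairs. So (3) holds. By Lemma 4, the index is adequate except with probability $1/(2n)\le\delta/2$. Lemma 2 completes the proof as before. ∎

The temporary lists also give an approximate $k$-nearest neighbor graph.

**Corollary 1.** *Suppose the database is $\alpha$-regular with $\alpha\le1/(64D)$, and let $k\le n$. With $O(n(k+D\log n)^2)$ expected comparisons we can compute a set of $k$ objects for each $x\in S$, with the following guarantee. With probability at least $1-1/n$, the set of every good $x$ contains at least $(1-4\alpha)k$ members of $N_x(k)$.*

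*Proof.* Put $T=\max\{\Delta,\langle k\rangle\}$ and $t=T/\Delta$. Run Algorithm 2 with $m=\langle\max\{t,c\ln n\}\rangle$, omitting the lists $L_t$. Lemmas 4 and 5 still apply. Return $\mathrm{top}_x(k,M_t(x))$. By Lemma 4 and (5), it misses at most $2\alpha T$ members of $N_x(k)$. This number is less than $1$ if $T=\Delta$, and at most $4\alpha k$ otherwise. ∎

## 5 Limits of Robustness

In the lower bounds we take $G=S$, and the rankings come from a metric on $S\cup\{q\}$. The search may make comparisons among any three members of this set. We state the bounds for randomized algorithms with fixed budgets. Bounds on expected cost follow by Markov's inequality.

### 5.1 The Threshold for Search

At exception rate $1/2$, no index improves on random sampling by more than a constant factor.

**Theorem 3.** *Let $D\ge3$ and $1\le R\le n$. There are a $0$-regular database and a distribution on $(1/2)$-regular queries with the following property. After any amount of preprocessing, a search with $Q$ comparisons returns a member of $N_q(R)$ with probability at most $(3Q+1)/\lfloor n/R\rfloor$.*

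*Proof.* Take the line without shortcuts. It has no exceptions, by the proof of Fact 2. Choose $B$ uniformly among $\lfloor n/R\rfloor$ disjoint intervals of $R$ objects. Set $d(q,x)=x$ for $x\in B$ and $d(q,x)=n+x$ otherwise, so that $N_q(R)=B$.

If $x,y\in B$, then $|x-y|=|r_q(x)-r_q(y)|$. If $x,y\notin B$, then $r_q(x)\ge x$ and $r_q(y)\ge y$. In both cases $|x-y|<r_q(x)+r_q(y)$, so $(x,y)$ is not an exception by Fact 2. Hence $N_q(t)^2$ contains no exceptions for $t\le R$, and at most $2R(t-R)\le t^2/2$ for $t>R$.

Fix the coins of the algorithm, and run it on the reference query with $d(q,x)=n+x$ for all $x$. Its comparisons and its output mention at most $3Q+1$ objects. If $B$ contains none of them, the run on the real query is identical and its output is not in $B$. ∎

### 5.2 The Threshold for Near-Linear Preprocessing

Once the exception rate is a sufficiently large multiple of $1/D$, the links that a query needs can be hidden among the exceptions of the database.

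**Theorem 4.** *Let $D\ge3$, $0<\varepsilon\le1$ and $n\ge6/\varepsilon$. There is a distribution on $(12/D)$-regular databases with $\varepsilon$-regular queries that has the following property. An algorithm with $K$ preprocessing comparisons and $Q$ search comparisons finds the nearest neighbor with probability*
$$O\!\left(\frac{K}{\varepsilon n^2}+\frac{Q+1}{n}\right).$$

*Proof.* Let $\lambda=\lfloor D/3\rfloor\ge D/6$ and $h=\lceil2/\varepsilon\rceil$. Choose $y$ uniformly among the first $n_1=\lfloor n/2\rfloor$ objects of the line. Independently, choose $B=\{a+1,\dots,a+h\}$ uniformly among $n_2=\lfloor n/(2h)\rfloor=\Omega(\varepsilon n)$ disjoint intervals in the rest of the line. Set
$$d(y,a+j)=\min\{a+j-y,\ \lambda j\}\qquad(1\le j\le h),$$
and leave the other dissimilarities unchanged. By Fact 2 the database is $(2/\lambda)$-regular, and hence $(12/D)$-regular.

Define the query by $d(q,y)=1/2$, $d(q,a+j)=j$, and $d(q,x)=n+|x-a|$ for all other $x$. Its nearest neighbor is $y$.

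Every $x\ne y$ has $r_q(x)\ge|x-a|+1$. So by Fact 2, a pair that does not contain $y$ is not an exception. For the pair $(y,a+j)$, both ranks are at most
$$3\lambda j+1\le D(j+2)=D\big(r_q(y)+r_q(a+j)\big),$$
so it is not an exception either. Thus $N_q(t)^2$ has no exceptions for $t\le h+1$, and at most $2t\le\varepsilon t^2$ for larger $t$. The query is $\varepsilon$-regular.

Fix the coins, and run the preprocessing on the unmodified line. Each comparison involves two pairs of objects, and each pair joins $y$ to $B$ for at most one choice of $(y,B)$. So the real preprocessing is identical to this run except with probability $2K/(n_1n_2)$.

Given $B$, continue the run on the unmodified line with the reference query in which $y$ is treated like any other object outside $B$. This run does not depend on $y$. Its search and output mention $y$ with probability at most $(3Q+1)/n_1$. If the two preprocessing runs agree and $y$ is not mentioned, then the real search is also identical and does not return $y$. Adding the two probabilities proves the theorem. ∎

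The dependence on $\varepsilon$ is essentially right. For constant $\varepsilon<1/2$ this follows from Theorem 1. For small $\varepsilon$ we can omit the lowest levels of the index.

**Theorem 5.** *Let $1/n\le\varepsilon\le1/8$, and define $\ell$ with $\gamma=1/4$. For any database, an index can be built with $O(\varepsilon n^2\ell)$ expected comparisons that has the following guarantee. For each $\varepsilon$-regular query, the nearest neighbor is found with probability at least $1-\delta$, using $O(D\ell(\log n+1/\varepsilon))$ expected comparisons.*

*Proof.* Let $s$ be the smallest scale that is at least $1/(4\varepsilon)$, so $s<1/(2\varepsilon)$. Put $t=\langle s\rangle$. If $t\le b$, then $\varepsilon\ell=\Omega(1)$ and Theorem 1 suffices.

Otherwise, build the exhaustive index only at the levels from $t$ upwards, and also store $N_w(\Delta t)$ for every $w\in S_t$. The expected cost is $O(n^2b/t)=O(\varepsilon n^2\ell)$.

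Run Algorithm 1 until its loop variable is $s$. Call Expand($s$) with every list entry added, and reduce the pool to its best $2b$ members. Return the best object in the sets $N_w(\Delta t)$ over all $w$ in the pool. The additional cost is $O(\Delta b^2+\Delta bt)$, which is within the stated bound.

For correctness, take $\Gamma_s$ as in the proof of Theorem 1, and let $y$ be the nearest neighbor. At most $\varepsilon s^2\le s/2$ members of $N_q(s)$ lie outside $\Gamma_s(y)$. Every $u\in H_s$ has $|\Gamma_s(u)|\ge5s/8$, so $|\Gamma_s(u)\cap\Gamma_s(y)|\ge s/8$. Except with probability $be^{-b/16}\le\delta/2$, this intersection meets $S_t$ for every $u\in H_s\cap S_t$.

On the success event in the proof of Lemma 2, the pool contains such a $u$. The last expansion then adds some $w\in\Gamma_s(y)$, and $w$ survives the reduction. By Fact 1, $y\in N_w(\Delta t)$. ∎

## 6 Discussion

We have shown that fast search from comparisons needs the disorder inequality only for a clear majority of the pairs in each neighborhood of the query. Building the index cheaply is more demanding, and the largest exception rate that permits it is of order $1/D$.

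The threshold $1/2$ is exact. The second threshold is determined only up to a constant factor, and it would be interesting to find that constant. We have not optimized the dependence on $\gamma$, and we do not know whether the factor $\log\log n$ in the search or the factor $D^2$ in the construction is necessary. Finally, our guarantees hold for each query fixed in advance, and we leave open the case of queries chosen with knowledge of the index.
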